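# From Growth Estimates to a Single Identity: A Short Proof of Non-Collapse in Hypergraph Neural Reaction–Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hypergraph Neural Reaction–Diffusion (HNRD) counters oversmoothing by adding a reaction term to learnable hypergraph diffusion. Its main theoretical guarantee is that the dynamics are globally well posed, the transverse energy $s(t)$ tends to a prescribed level $\tau>0$, and the Dirichlet energy stays away from zero. This paper gives a simpler proof. The quantity $y=\sinh(s-\tau)$ satisfies $\dot y=-2sy$, and integrating this equation once yields global existence, non-collapse, and convergence together. No spectral bound on the reaction, linear-growth estimate, Gronwall argument, or phase-line analysis is needed. The proof also gives an exponential rate and energy bounds at every time, and it applies to any locally Lipschitz modulation, regardless of sign or size. A short homogeneity argument replaces an incorrect regularity claim in the original proof.

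## I. Introduction

Hypergraph neural networks learn from relations that involve several nodes at once [3]. As in graph networks, repeated propagation tends to erase the differences between nodes. This effect, called oversmoothing, is commonly measured by the distance to a null-mode subspace or by a Dirichlet energy [4], [5].

Zhou et al. [1] recently proposed HNRD to prevent this collapse. Their reaction term restores the energy that diffusion removes and adds a saturating feedback toward a level $\tau$. Their main result, stated as Theorems 6–8 of [1], is that HNRD generates a global semiflow whose transverse energy converges to $\tau$ from every non-collapsed initial state. Asymptotic bounds on the Dirichlet energy follow.

The original proof treats existence and convergence separately. For existence, it bounds the modulation, deduces a spectral bound on the reaction coefficient, derives a linear-growth estimate, and applies Gronwall's inequality. For convergence, it derives the scalar equation $\dot s=2s\tanh(\tau-s)$ and examines the sign of its right-hand side.

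We show that one formula can replace both arguments. On the interval of existence of any solution, the scalar equation integrates to

$$
\sinh\big(s(t)-\tau\big)=\sinh\big(s(0)-\tau\big)\exp\Big(-2\int_0^t s(u)\,du\Big).
$$

Since $s\ge0$, the exponential is at most one, so $s(t)$ stays between $s(0)$ and $\tau$. This excludes both blow-up and collapse. Substituting the lower bound back into the exponent gives convergence.

This paper makes the following contributions.

- We prove Theorems 6–8 of [1] in full from one identity and one regularity lemma. The only outside input is the basic existence theory for ordinary differential equations.
- We obtain an explicit rate and bounds for all times, with no positivity or boundedness assumption on the modulation.
- We correct the regularity step of [1]. The dissipation rate is discontinuous, although the vector field containing it is locally Lipschitz.

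For completeness, we also give brief proofs of the accompanying results on pure diffusion and on the discrete layer. The main proof uses neither.

## II. Related Work

### A. Oversmoothing and Hypergraph Neural Diffusion

Exponential contraction toward a low-dimensional subspace was established for graph convolutions in [4] and expressed through the Dirichlet energy in [5]. PairNorm [6] counters this contraction by centering and rescaling the features. Scholkemper et al. [7] prove that normalization prevents collapse in linearized networks, using the equivalence between the Dirichlet energy and the squared distance to a line. GREAD [8] instead adds reaction terms to graph diffusion.

For hypergraphs, the incidence-level diffusion studied here comes from [2]. The closest work is [1], which contains, to our knowledge, the only earlier proof of the HNRD theorem. The model, the theorem, and the cancellation that produces the scalar equation all belong to [1]. Our contribution is the shorter route from that equation to the full theorem.

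### B. Norm-Stabilizing Flows

Correcting a linear flow by a Rayleigh quotient is the mechanism behind Oja's rule [9] and its continuous flow [10]. Tsuzuki and Ohki [11, Theorem 9] prove exponential decay of the norm defect for a shifted Oja flow, at a rate controlled by a separately established lower bound on the norm. Our last step follows the same pattern, except that the lower bound and the rate come from the same identity.

The substitution we use is elementary. The function $\sinh$ linearizes $\dot x=-\tanh x$, much as a change of variable reduces the logistic equation to exponential decay [12]. In HNRD, the extra factor $s$ only changes the speed of that decay.

## III. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E,\omega)$ be a hypergraph with $n$ nodes, hyperedges of size at least two, and weights $\omega_e>0$. Let $d_v\ge1$ be the number of hyperedges containing $v$, and let $\mathcal I=\{(e,v):v\in e\}$. The phase space is $\mathcal X=\mathbb R^{n\times d}$, with Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A subscript on a feature matrix selects a row, except that $\mathbf X_0$ denotes the initial state.

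### A. Hypergraph Operators and Energies

The weighted gradient matrix $\mathbf G$ is defined by

$$
(\mathbf G\mathbf X)_{(e,v)}=\sqrt{\omega_e}\Big(\frac{\mathbf X_v}{\sqrt{d_v}}-\frac1{|e|}\sum_{u\in e}\frac{\mathbf X_u}{\sqrt{d_u}}\Big).\tag{1}
$$

Put $\phi=(\sqrt{d_v})_{v\in\mathcal V}$. The null-mode subspace is $\mathcal S_\phi=\{\phi c:c\in\mathbb R^{1\times d}\}$, with orthogonal projector $\boldsymbol\Pi=\phi\phi^\top/\|\phi\|^2$. Let $\mathbf Q=\mathbf I-\boldsymbol\Pi$. Equation (1) gives $\mathbf G\phi=0$, and hence

$$
\mathbf G\mathbf Q=\mathbf G,\qquad \boldsymbol\Pi\mathbf G^\top=0.\tag{2}
$$

The transverse component and transverse energy of $\mathbf X$ are

$$
\mathbf Z=\mathbf Q\mathbf X,\qquad s=\|\mathbf Z\|^2=\operatorname{dist}^2(\mathbf X,\mathcal S_\phi).
$$

We write $s_0$ for the transverse energy of the initial state.

As in [1], let $\mathbf L_H$ be any symmetric positive semidefinite matrix with kernel $\operatorname{span}\{\phi\}$, and set $\mathcal E_\phi(\mathbf X)=\frac12\langle\mathbf Z,\mathbf L_H\mathbf Z\rangle$. Let $0<\lambda_{H,2}\le\lambda_{H,\max}$ be the extreme eigenvalues of $\mathbf L_H$ on $\phi^\perp$. Diagonalizing $\mathbf L_H$ gives

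$$
\tfrac12\lambda_{H,2}\,s\le\mathcal E_\phi(\mathbf X)\le\tfrac12\lambda_{H,\max}\,s.\tag{3}
$$

If $\mathcal G$ is connected, one may take $\mathbf L_H=\mathbf G^\top\mathbf G$. Indeed, $\mathbf Gf=0$ forces $f_v/\sqrt{d_v}$ to be constant on each hyperedge, and therefore on $\mathcal V$.

The modulation is a diagonal matrix $\mathbf A(\mathbf X)=\operatorname{diag}(a_i(\mathbf X))_{i\in\mathcal I}$. Throughout, each $a_i:\mathcal X\to\mathbb R$ is assumed to be locally Lipschitz. The choice made in [1] is

$$
a_{(e,v)}=(1-\varepsilon)\frac{\exp r_{(e,v)}}{\sum_{e'\ni v}\exp r_{(e',v)}}+\frac{\varepsilon}{d_v},\qquad 0<\varepsilon<1.\tag{4}
$$

Here the scores $r_{(e,v)}$ are computed from $\mathbf X$ by locally Lipschitz operations: pooling, a multilayer perceptron, and a LeakyReLU. Thus (4) is locally Lipschitz by composition. It also satisfies $\varepsilon/d_{\max}\le a_i\le1$, where $d_{\max}=\max_v d_v$.

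### B. Semiflows

A continuous semiflow is a family of maps $\mathbf S(t):\mathcal X\to\mathcal X$, $t\ge0$, such that $\mathbf S(0)$ is the identity, $\mathbf S(t+u)=\mathbf S(t)\circ\mathbf S(u)$, and $(t,\mathbf X)\mapsto\mathbf S(t)\mathbf X$ is continuous. We use the following textbook result [13, Chapters 2 and 6].

**Fact (ODE).** *Let $\mathcal H:\mathcal X\to\mathcal X$ be locally Lipschitz. For each initial state, $\dot{\mathbf X}=\mathcal H(\mathbf X)$ has a unique maximal $C^1$ solution on an interval $[0,T)$. If this solution is bounded, then $T=\infty$. If $T=\infty$ for every initial state, the solution maps form a continuous semiflow.*

## IV. Energy View of Oversmoothing

We first recall the collapse that HNRD is designed to prevent. Pure hypergraph diffusion is the equation

$$
\dot{\mathbf X}=-\mathbf G^\top\mathbf A(\mathbf X)\mathbf G\mathbf X.\tag{5}
$$

**Theorem 1** ([1, Theorems 2–4]). *Let $\mathcal G$ be connected and let $\mathbf A$ be given by (4). Let $\lambda_2>0$ be the least eigenvalue of $\mathbf G^\top\mathbf G$ on $\phi^\perp$, and put $\gamma=\varepsilon\lambda_2/d_{\max}$. Then (5) generates a global continuous semiflow that fixes $\mathcal S_\phi$ pointwise, and*

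$$
s(t)\le e^{-2\gamma t}s_0,\qquad \mathcal E_\phi(\mathbf X(t))\le\tfrac12\lambda_{H,\max}e^{-2\gamma t}s_0.
$$

*Moreover, $\mathcal E_\phi\to0$ if and only if $s\to0$.*

Appendix A gives the energy argument of [1] in condensed form. Under diffusion, $s$ itself decays. Under HNRD, as we show next, the decaying quantity is $\sinh(s-\tau)$.

## V. Hypergraph Neural Reaction–Diffusion

Fix $\tau>0$, which in [1] is the learnable level $\operatorname{softplus}(\eta)$. The dissipation rate is

$$
R(\mathbf X)=\frac{\langle\mathbf G\mathbf Z,\mathbf A(\mathbf X)\mathbf G\mathbf Z\rangle}{\|\mathbf Z\|^2}\quad\text{if }\mathbf Z\ne0,\qquad R(\mathbf X)=0\quad\text{if }\mathbf Z=0.\tag{6}
$$

The HNRD equation is

$$
\dot{\mathbf X}=\mathcal H(\mathbf X):=-\mathbf G^\top\mathbf A(\mathbf X)\mathbf G\mathbf X+\big[R(\mathbf X)+\tanh(\tau-s)\big]\mathbf Z.\tag{7}
$$

### A. Theoretical Analysis

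The only obstacle to local solvability is the denominator in (6). Appendix E of [1] asserts that $R$ is locally Lipschitz, but this fails on $\mathcal S_\phi$. Under the hypotheses of Theorem 1, $R\ge\gamma>0$ off $\mathcal S_\phi$, while $R=0$ on it. The product $R(\mathbf X)\mathbf Z$ is nevertheless regular.

**Lemma 2.** *The vector field $\mathcal H$ is locally Lipschitz on all of $\mathcal X$.*

The lemma is proved in Appendix B by homogeneity. We can now state the main theorem.

**Theorem 3.** *Let the entries of $\mathbf A$ be locally Lipschitz and let $\tau>0$.*

*(i) For every $\mathbf X_0\in\mathcal X$, equation (7) has a unique global classical solution. The solution maps form a continuous semiflow on $\mathcal X$.*

*(ii) Put $m=\min\{s_0,\tau\}$ and $M=\max\{s_0,\tau\}$. For every $t\ge0$,*

$$
m\le s(t)\le M,\qquad |s(t)-\tau|\le e^{-2mt}\sinh|s_0-\tau|.
$$

*In particular, if $\mathbf Q\mathbf X_0\ne0$, then $s(t)=\operatorname{dist}^2(\mathbf X(t),\mathcal S_\phi)\to\tau$.*

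*(iii) For every $t\ge0$,*

$$
\tfrac12\lambda_{H,2}\,m\le\mathcal E_\phi(\mathbf X(t))\le\tfrac12\lambda_{H,\max}M.
$$

*If $\mathbf Q\mathbf X_0\ne0$, then also*

$$
\tfrac12\lambda_{H,2}\,\tau\le\liminf_{t\to\infty}\mathcal E_\phi(\mathbf X(t))\le\limsup_{t\to\infty}\mathcal E_\phi(\mathbf X(t))\le\tfrac12\lambda_{H,\max}\,\tau.
$$

Appendix C contains the proof. For a connected hypergraph with modulation (4), part (i) is Theorem 6 of [1], and the limit statements in (ii) and (iii) are its Theorems 7 and 8, with the same constants. The rate and the bounds at all times are additional. Connectivity is needed only if one chooses $\mathbf L_H=\mathbf G^\top\mathbf G$ in (iii).

Table I compares the two proofs. Both use the same scalar equation and the eigenvalue bound (3).

**TABLE I. The original and the present proof**

| Step | Argument in [1] | Argument here |
|---|---|---|
| Local solvability | Lipschitz claim for $R$, which fails on $\mathcal S_\phi$ | Homogeneity of the terms of $R\mathbf Z$ |
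| No blow-up | Bounds on $\mathbf A$, spectral bound on $R$, linear growth, Gronwall's inequality | The exponential in the identity lies in $(0,1]$ |
| $s(t)$ stays positive | Stated as a property of the scalar equation | The same observation |
| $s(t)\to\tau$ | Sign analysis, without a rate | The exponential is at most $e^{-2mt}$ |

### B. Discrete HNRD Layer

The forward Euler layer is $\mathbf X^{k+1}=\mathbf X^k+h\mathcal H(\mathbf X^k)$. Write $s_k=\|\mathbf Q\mathbf X^k\|^2$.

Theorem 9 of [1] bounds $s_k$ from above, and its proof uses $\lambda_{\max}(\mathbf G^\top\mathbf G)\le2$. Since $\mathbf G^\top\mathbf G$ scales linearly with the weights, we state this inequality as a hypothesis. It holds whenever all $\omega_e\le2$: subtracting the mean in (1) cannot increase a sum of squares, so $\|\mathbf G\mathbf X\|^2\le(\max_e\omega_e)\|\mathbf X\|^2$.

**Theorem 4.** *Suppose that $0\le a_i\le1$, $\lambda_{\max}(\mathbf G^\top\mathbf G)\le2$, and $0<h<1$. Then, for all $k\ge0$,*

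$$
\min\{s_0,(1-h)^2\tau\}\le s_k\le\max\{s_0,\,5(\tau+\operatorname{artanh}h)\}.
$$

The proof, in Appendix D, starts from the orthogonal decomposition used in [1]. It makes the upper bound explicit and adds a lower bound, so the discrete layer also avoids collapse when $s_0>0$.

## VI. Conclusion

We gave a short proof of the well-posedness and non-collapse theorem for HNRD. Once the vector field is known to be locally Lipschitz, a single integration confines the transverse energy between its initial and target values and forces exponential convergence. The normalization and positivity of the attention weights play no role in this argument. Like the original theorem, the result controls the size of the transverse component and makes no claim about its direction or rank.

## References

[1] Z. Zhou, M. Zhou, Y. Chen, D. Zhao, X. Qi, and G. Yan, "From diffusion to reaction-diffusion: A dynamical-systems view of oversmoothing in hypergraph neural networks," arXiv:2607.15773, 2026.

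[2] Z. Zhou, M. Zhou, X. Lin, X. Qi, and G. Yan, "Hypergraph neural diffusion: A PDE-inspired framework for hypergraph message passing," arXiv:2604.10955, 2026.

[3] Y. Feng, H. You, Z. Zhang, R. Ji, and Y. Gao, "Hypergraph neural networks," in *Proc. AAAI*, 2019, pp. 3558–3565.

[4] K. Oono and T. Suzuki, "Graph neural networks exponentially lose expressive power for node classification," arXiv:1905.10947, 2019.

[5] C. Cai and Y. Wang, "A note on over-smoothing for graph neural networks," arXiv:2006.13318, 2020.

[6] L. Zhao and L. Akoglu, "PairNorm: Tackling oversmoothing in GNNs," arXiv:1909.12223, 2019.

[7] M. Scholkemper, X. Wu, A. Jadbabaie, and M. T. Schaub, "Residual connections and normalization can provably prevent oversmoothing in GNNs," in *Proc. ICLR*, 2025.

[8] J. Choi, S. Hong, N. Park, and S.-B. Cho, "GREAD: Graph neural reaction-diffusion networks," in *Proc. ICML*, 2023, pp. 5722–5747.

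[9] E. Oja, "Simplified neuron model as a principal component analyzer," *J. Math. Biol.*, vol. 15, pp. 267–273, 1982.

[10] W.-Y. Yan, U. Helmke, and J. B. Moore, "Global analysis of Oja's flow for neural networks," *IEEE Trans. Neural Netw.*, vol. 5, no. 5, pp. 674–683, 1994.

[11] D. Tsuzuki and K. Ohki, "Global convergence of Oja's component flow for general square matrices and its applications," arXiv:2510.00801, 2025.

[12] D. M. Bradley, "Verhulst's logistic curve," arXiv:0706.3163, 2007.

[13] G. Teschl, *Ordinary Differential Equations and Dynamical Systems*. American Mathematical Society, 2012.

## Appendix A: Proof of Theorem 1

The field in (5) is locally Lipschitz and vanishes on $\mathcal S_\phi$. Along a maximal solution, (2) shows that $\boldsymbol\Pi\mathbf X$ is constant and that

$$
\dot s=-2\langle\mathbf G\mathbf Z,\mathbf A\mathbf G\mathbf Z\rangle\le-2\gamma s.
$$

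Thus $e^{2\gamma t}s(t)$ is nonincreasing, and $\mathbf X$ is bounded. Fact (ODE) gives the global semiflow. The statements about $\mathcal E_\phi$ follow from (3). ∎

## Appendix B: Proof of Lemma 2

For $i\in\mathcal I$ and $\mathbf Y\in\mathcal X$, define

$$
p_i(\mathbf Y)=\frac{\|(\mathbf G\mathbf Y)_i\|^2}{\|\mathbf Y\|^2}\,\mathbf Y\quad(\mathbf Y\ne0),\qquad p_i(0)=0.
$$

This map is smooth away from the origin and satisfies $p_i(c\mathbf Y)=c\,p_i(\mathbf Y)$ for $c>0$. It is therefore continuous at the origin. Its derivative is constant along rays, so the norm of the derivative is bounded by its maximum on the unit sphere. The mean value inequality on segments, split at the origin if necessary, shows that $p_i$ is Lipschitz.

For every $\mathbf X$, including those with $\mathbf Z=0$,

$$
R(\mathbf X)\mathbf Z=\sum_{i\in\mathcal I}a_i(\mathbf X)\,p_i(\mathbf Q\mathbf X).
$$

Hence $\mathcal H$ is built from locally Lipschitz maps by finitely many sums, products, and compositions. ∎

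## Appendix C: Proof of Theorem 3

By Lemma 2 and Fact (ODE), there is a unique maximal solution on some interval $[0,T)$. Equations (2) and (7) give $\boldsymbol\Pi\dot{\mathbf X}=0$, so

$$
\dot{\mathbf Z}=\dot{\mathbf X},\qquad \|\mathbf X(t)\|^2=\|\boldsymbol\Pi\mathbf X_0\|^2+s(t).
$$

We have $\mathbf G\mathbf X=\mathbf G\mathbf Z$ and $Rs=\langle\mathbf G\mathbf Z,\mathbf A\mathbf G\mathbf Z\rangle$, also when $\mathbf Z=0$. Taking the inner product of (7) with $2\mathbf Z$ therefore gives, as in [1],

$$
\dot s=-2s\tanh(s-\tau).
$$

Multiplying by $\cosh(s-\tau)$ shows that $y=\sinh(s-\tau)$ satisfies $\dot y=-2sy$. Hence, on $[0,T)$,

$$
\sinh\big(s(t)-\tau\big)=\sinh(s_0-\tau)\exp\Big(-2\int_0^t s(u)\,du\Big).\tag{8}
$$

Since $s\ge0$, the exponential lies in $(0,1]$. The left side of (8) thus lies between $0$ and $\sinh(s_0-\tau)$. As $\sinh$ is strictly increasing,

$$
m\le s(t)\le M.
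$$

The upper bound makes $\mathbf X$ bounded, so Fact (ODE) gives $T=\infty$ and proves (i). Inserting the lower bound into (8) gives

$$
|s(t)-\tau|\le\big|\sinh(s(t)-\tau)\big|\le e^{-2mt}\sinh|s_0-\tau|.
$$

If $\mathbf Q\mathbf X_0\ne0$, then $m>0$, so $s(t)\to\tau$. This proves (ii), and (iii) follows from (ii) and (3). ∎

## Appendix D: Proof of Theorem 4

At step $k$, write $\mathbf Z=\mathbf Q\mathbf X^k$, $R=R(\mathbf X^k)$, $b=\tanh(\tau-s_k)$, and $\mathbf B=\mathbf G^\top\mathbf A(\mathbf X^k)\mathbf G$. By (6), $\mathbf W=\mathbf B\mathbf Z-R\mathbf Z$ is orthogonal to $\mathbf Z$. Since $0\preceq\mathbf B\preceq2\mathbf I$,

$$
\|\mathbf W\|^2\le\|\mathbf W+(R-1)\mathbf Z\|^2=\|(\mathbf B-\mathbf I)\mathbf Z\|^2\le s_k.
$$

By (2), $\mathbf Q\mathbf X^{k+1}=(1+hb)\mathbf Z-h\mathbf W$. Therefore

$$
(1+hb)^2s_k\le s_{k+1}\le\big[(1+hb)^2+h^2\big]s_k.
$$

If $s_k\ge\tau+\operatorname{artanh}h$, then $-1<b\le-h$, and the bracket is at most $1-h^2+h^4\le1$. Otherwise, $s_{k+1}\le5s_k\le5(\tau+\operatorname{artanh}h)$.

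If $s_k\le\tau$, then $b\ge0$ and $s_{k+1}\ge s_k$. Otherwise, $s_{k+1}\ge(1-h)^2\tau$.

Both bounds now follow by induction on $k$. ∎
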